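# Global Convergence of Lie-Group Preconditioner Fitting, With and Without the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned SGD (PSGD) learns a preconditioner $P=Q^TQ$ from Hessian-vector products by multiplicative updates of $Q$. Pooladzandi and Li showed that $P$ converges to the inverse absolute Hessian $|H|^{-1}$. Their argument is local, uses the exact gradient of the fitting criterion, and gives no rate. We analyze the stochastic rank-two update from an arbitrary invertible start. With noisy products and a possibly indefinite Hessian, it converges to $|H|^{-1}$ almost surely, with mean square error $O(1/t)$. With exact products and $H\succ0$, it converges linearly at a universal constant step size, on the time scale $\operatorname{tr}H/\lambda_{\min}(H)$. A lower bound shows that this scale is sharp, so $\Omega(n\kappa)$ updates can be necessary in dimension $n$ at condition number $\kappa$. We then remove this cost by changing the pairs fed to the update. For every invertible $H$, with exact products, $O(n\log^2(n\kappa/\epsilon))$ updates give $|H|^{-1}$ to relative accuracy $\epsilon$. We also prove global superlinear convergence of a safeguarded PSGD on strongly convex losses.

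## 1 Introduction

Quasi-Newton methods work best when curvature is positive and measured accurately. In machine learning, Hessians are often indefinite and their products noisy. PSGD (Li, 2015; 2019) addresses both problems by fitting its preconditioner with a second stochastic gradient method, which runs on a Lie group. Its usefulness depends on how quickly this inner method converges.

The main theoretical result of Pooladzandi & Li (2024) states that, for invertible $H$ and a sufficiently small step size, gradient descent on the fitting criterion, followed by symmetrization of $Q$, converges to $\pm|H|^{-1/2}$. The proof examines the second derivative at the stationary point. A corollary gives a linear rate for the parameters.

Li (2024, Proposition 5) later proved that the criterion is strongly convex modulo rotations. This yields a linear rate for gradient descent, given an upper bound on the curvature of the criterion, and the rate deteriorates with the condition number. That argument does not control the sampling error or the random normalization of the implemented update.

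**Contributions.** We study the stochastic update itself. Our main observation is that *with exact products, every step improves the spectrum of the preconditioned Hessian or leaves its error unchanged, whichever probe vector is used.* The probes can therefore be chosen for speed.

**Global Convergence with Noise:** Proposition 3.1 gives almost sure convergence to $|H|^{-1}$ and a finite-sample bound from every start. It needs only finite fourth moments.

**Sharp Linear Rates:** Propositions 3.2 and 3.3 give matching upper and lower time scales for the usual isotropic probes. For indefinite $H$, the eigenvalues of $PH$ still converge linearly to $\pm1$.

**Removing the Condition Number:** With whitened probes, the contraction factor is $1-1/(80n)$ for every invertible $H$. Corollary 3.1 reaches $|H|^{-1}$ itself, even for indefinite $H$, in a number of updates that is optimal up to logarithmic factors.

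**Superlinear Convergence:** Corollary 3.2 gives an error of $\exp(-\Omega(t^2/n))$ in the parameters, with the preconditioner learned while the Hessian moves.

## 2 Related Work & Background

### 2.1 Notations

A *pair* $(v,h)$ consists of a probe $v\in\mathbb R^n$ and a Hessian-vector product $h$. In the *noisy* setting, $E[vv^T]=I$ and we define $|H|=(E[hh^T])^{1/2}$. This includes the model $h=H_0v+\varepsilon$ of Pooladzandi & Li, where $|H|^2=H_0^2+E[\varepsilon\varepsilon^T]$. In the *exact* setting, $h=Hv$ for a symmetric $H$, and $|H|=(H^2)^{1/2}$. We always assume that $|H|$ is invertible, and write

$$\alpha=\lambda_{\min}(|H|),\qquad \tau=\operatorname{tr}|H|,\qquad \gamma=\alpha/\tau .$$

For $A,B\succ0$, let $d(A,B)$ be the least $s$ with $e^{-s}B\preceq A\preceq e^sB$. This metric is invariant under congruence and inversion. We use two error measures, the second only in the exact setting:

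$$V=\sum_{\lambda\in\operatorname{spec}(P|H|)}(\lambda+\lambda^{-1}-2),\qquad \Phi=\sum_{\lambda\in\operatorname{spec}(PH)}(\lambda-\lambda^{-1})^2 .$$

Eigenvalues are counted with multiplicity. Since $\lambda+\lambda^{-1}-2\ge\log^2\lambda$, we have $d(P,|H|^{-1})\le\sqrt V$. Each eigenvalue of $PH$ is within $\sqrt\Phi$ of $\pm1$, and $4V\le\Phi$ if $H\succ0$. The symbol $E_t$ denotes expectation given the past before step $t$.

### 2.2 The Fitting Criterion and Its Lie Group Update

The criterion of Li (2015) is $c(P)=E[h^TPh+v^TP^{-1}v]$. When $E[vv^T]=I$, its minimizer is $|H|^{-1}$. Given a pair, put

$$a=Qh,\qquad b=Q^{-T}v,\qquad L=\|a\|^2+\|b\|^2,\qquad G=\frac{aa^T-bb^T}{L},$$

with $G=0$ if $L=0$. The update is

$$Q^+=RQ,\qquad R=I-\mu G\ \ (\textit{linear})\quad\text{or}\quad R=e^{-\mu G}\ \ (\textit{exponential}),\qquad 0\le\mu\le\tfrac18. \tag{1}$$

The linear form is the baseline method of Li (2024), normalized by the current sample. The proposition of Pooladzandi & Li is stated for additive or right-multiplicative steps, but their XMat algorithm multiplies on the left, as (1) does. Replacing $Q$ by $UQ$ with $U$ orthogonal replaces $Q^+$ by $UQ^+$. Symmetrization therefore has no effect on $P_t$. If it is performed, $P_t\to|H|^{-1}$ means $Q_t\to|H|^{-1/2}$.

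We use either a constant $\mu>0$ or the *capped rule*

$$\mu_t=\frac{\eta_tL_t}{1+8\eta_tL_t} \tag{2}$$

with deterministic $\eta_t>0$. A similar normalization appears in Cardoso & Laheld (1996). With a fresh $z\sim\mathcal N(0,I)$ at each step, we call $v=z$ an *isotropic* probe and $v=Q^Tz$ a *whitened* probe.

### 2.3 Connections to Quasi-Newton Updates

Drawing probes from the current metric is a known idea (Stich et al., 2016; Gower & Richtárik, 2017). Lin et al. (2022) use it to obtain the factor $1-1/n$ for random BFGS, along with local superlinear convergence. They assume a positive definite Hessian and an initial approximation that dominates it. For $H\succ0$, our whitened rate has the same order as theirs, and our result also covers indefinite $H$.

Liu & Luo (2021) handle indefinite Hessians by approximating $H^2$, which does not provide $|H|^{-1}$. Berglund et al. (2024) keep a positive definite approximation under negative curvature, using a penalty equivalent to the sampled criterion. Their convergence theorem concerns the parameters on strongly convex problems.

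## 3 Convergence of Lie Group Preconditioners

Unless specified otherwise, $Q_0$ is any fixed invertible matrix. Proofs are in Appendices A and B.

### 3.1 Global Convergence with Noisy Products

**Proposition 3.1.** *Let the pairs be i.i.d. with $E[vv^T]=I$ and finite fourth moments. Choose $K\ge1$ such that $E[\xi^4]\le K(E[\xi^2])^2$ for every $\xi$ of the form $x^Tv$ or $x^Th$. Use either form of (1) with rule (2).*

*(a) If $\eta_t\le1/(33K\tau)$, then $E_tV_{t+1}\le(1-4\alpha\eta_t)V_t+88K\tau^2\eta_t^2$.*

*(b) If $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then $P_t\to|H|^{-1}$ almost surely.*

*(c) If $\eta_t=1/(2\alpha(t+t_0))$ with $t_0=17K/\gamma$, then for $t\ge1$,*

$$E V_t\le\Big(\frac{t_0}{t+t_0}\Big)^2V_0+\frac{22K}{\gamma^2t}.$$

A finite $K$ always exists, and $K=3$ works for centered Gaussian pairs. The step sizes do not depend on $Q_0$, and the iterates are not assumed to be bounded.

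### 3.2 Linear Convergence with Exact Products

**Claim 3.1.** *Let $h=Hv$, with $v$ arbitrary.*

*(i) If $H\succ0$, either form of (1) gives $V^+\le V$.*

*(ii) For every invertible symmetric $H$, the exponential form gives $\Phi^+\le\Phi$.*

Averaging quantitative versions of these inequalities gives linear rates.

**Proposition 3.2.** *Let the products be exact.*

*(a) For $H\succ0$, isotropic probes, constant $\mu$ and either form of (1),*

$$EV_t\le(1-\mu\gamma/2)^t\,V_0 .$$

*(b) For any invertible $H$, whitened probes, constant $\mu$ and the exponential form,*

$$E\Phi_t\le\Big(1-\frac{\mu}{10n}\Big)^t(2+\Phi_0)\,\Phi_0 .$$

*(c) For any invertible $H$, isotropic probes, the exponential form and rule (2) with constant $\eta\le1/(300\tau)$,*

$$E\Phi_t\le(1-\eta\alpha)^t\,(1+\gamma V_0)\,\Phi_0 .$$

The time scale $1/(\mu\gamma)$ in part (a) is a property of the update, and no schedule of step sizes bounded by $\mu$ improves it.

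**Proposition 3.3.** *Let $H\succ0$ satisfy $\tau\ge4\|H\|$, and let $x$ be a unit eigenvector for $\alpha$. Start from $P_0=H^{-1}+\delta xx^T/\alpha$ with $0<\delta\le1/8$, so that $\lambda_{\max}(P_0H)=1+\delta$. Use exact products, isotropic probes, either form of (1), and any adaptive steps $0\le\mu_t\le\mu\le1/8$. Then*

$$\Pr\big[\lambda_{\max}(P_TH)\ge1+\delta/2\big]\ge1-256\,\mu\gamma T .$$

For $H=\operatorname{diag}(1,\kappa,\dots,\kappa)$ with $n\ge5$, halving the error thus takes $\Omega(n\kappa)$ updates. With whitened probes, the spectrum of $H$ enters the update count only through $\log\Phi_0$.

### 3.3 Consequences for the Preconditioner and the Parameters

For indefinite $H$, many matrices $P\succ0$ satisfy $\Phi=0$. Parts (b) and (c) of Proposition 3.2 therefore do not assert that $P_t$ converges. Algorithm 2 selects $|H|^{-1}$ by following $(H^2+\sigma^2I)^{-1/2}$ as $\sigma$ is repeatedly halved. Such chains of regularized matrices are familiar from spectral sparsification (Kapralov et al., 2014).

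**Corollary 3.1.** *Let $0<l\le|\lambda(H)|\le u$, $\kappa=u/l$ and $0<\epsilon\le1/2$. With probability at least $1-\epsilon$, Algorithm 2 returns $P$ with*

$$e^{-\epsilon}|H|^{-1}\preceq P\preceq e^{\epsilon}|H|^{-1}.$$

*It makes $O(n\log^2(n\kappa/\epsilon))$ updates (1), each using $O(\log(\kappa/\epsilon))$ exact Hessian-vector products.*

Each update changes $P$ by a matrix of rank at most two. From any $P_0\preceq|H|^{-1}/2$, at least $n/2$ updates are therefore needed, whatever pairs are used.

**Corollary 3.2.** *Let the loss $f$ have a Lipschitz Hessian with $0\prec lI\preceq\nabla^2f\preceq uI$, and minimizer $\theta^*$. Let $\theta_{t+1}$ be whichever of $\theta_t-P_t\nabla f(\theta_t)$ and $\theta_t-\nabla f(\theta_t)/u$ has the smaller loss. Obtain $Q_{t+1}$ by one exponential update with constant $\mu$, a whitened probe and $h=\nabla^2f(\theta_t)v$. Then, for all $\theta_0$ and $Q_0$, almost surely*

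$$\limsup_{t\to\infty}\frac{\log\|\theta_t-\theta^*\|}{t^2}\le-\frac{\mu}{40n}.$$

### 3.4 Sparse Matrix-Free Groups

Pooladzandi & Li build sparse groups from the invertible maps $x\mapsto\sum_ia_i\odot\sigma_i(x)$, where the $\sigma_i$ form a permutation group. Entry $(j,k)$ of such a matrix is free if $j$ and $k$ share an orbit, and is zero otherwise. The criterion therefore splits over the orbits $B$, and its minimizer has blocks $(E[h_Bh_B^T])^{-1/2}$.

Proposition 3.1 assumes no relation between $v$ and $h$, so it applies to each $(v_B,h_B)$ with the same $K$. Running (1) blockwise, each block with its own $L$, thus converges globally to the best preconditioner in the group. This covers the diagonal, XMat and butterfly groups, whose blocks have size at most two.

## 4 Practical Considerations

The matrix $G$ is supported on the span of $a$ and $b$, so its exponential requires only a $2\times2$ eigenproblem. Both $Q$ and $Q^{-1}$ can be updated in $O(n^2)$ operations. With whitened probes, $b=z$ and no inverse is needed.

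> **Algorithm 1: Whitened $Q$ Update Step**
>
> 1. Draw $b\sim\mathcal N(0,I)$ and compute $a=QH(Q^Tb)$.
> 2. Set $G=(aa^T-bb^T)/(\|a\|^2+\|b\|^2)$.
> 3. **Return** $e^{-G/8}Q$.

> **Algorithm 2: Staged Fitting of $|H|^{-1}$**
>
> **Initialize:** $k_*=\lceil\log_2(4\kappa/\epsilon)\rceil$, $\delta=\epsilon/(4k_*)$, $\sigma_k=2^{1-k}u/\sqrt\epsilon$, $Q=\sigma_0^{-1/2}I$.
>
> Take a polynomial $\varphi$ with $|\log(\varphi(x)/\sqrt x)|\le\delta$ on $[1/30,8]$.
>
> **For** $k=1,\dots,k_*$:
>
> 1. Freeze $F=Q$ and define the operator $A=(FHF^T)^2+\sigma_k^2(FF^T)^2$.
> 2. Repeat $\lceil Cn\log(nk_*/\epsilon)\rceil$ times: draw $z\sim\mathcal N(0,I)$ and apply (1) with $\mu=1/8$, $v=F^Tz$, $h=F^{-1}\varphi(A)z$.
>
> **Return** $P=Q^TQ$.

Here $C$ is a sufficiently large absolute constant. The Taylor series of $\sqrt x$ at $8$ converges geometrically on $[1/30,8]$, so $\varphi$ can have degree $O(\log(1/\delta))$. The operator $A$ is never formed, and applying it costs two Hessian-vector products.

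In the exact setting, $n$ products determine $H$, after which an eigendecomposition gives $|H|^{-1}$. Our bounds concern the incremental update (1). They are not new query complexity bounds for unrestricted algorithms.

## 5 Conclusion

The stochastic Lie group update converges globally to $|H|^{-1}$ under noise and negative curvature. With exact products, isotropic probes can cost a factor proportional to the condition number, and adapting the pairs reduces this to a polylogarithmic factor. We have not removed the condition number under noise, nor shown that the dependence on $\gamma$ in Proposition 3.1 is sharp. The low-rank preconditioner of Pooladzandi & Li is also not covered.

## A On the Convergence of the Stochastic Update

### A.1 Tools and a One-Step Inequality

We use three standard facts.

**Almost supermartingales** (Robbins & Siegmund, 1971). Suppose nonnegative adapted sequences satisfy $E_tX_{t+1}\le(1+A_t)X_t+B_t-Y_t$. Then, almost surely on the event $\sum(A_t+B_t)<\infty$, $X_t$ has a finite limit and $\sum Y_t<\infty$.

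**Chebyshev's association inequality.** Two nondecreasing functions of the same real random variable are nonnegatively correlated.

**Gaussian ratios** (cf. Gower & Richtárik, 2015). If $X$ is a nonnegative quadratic form in a standard Gaussian vector and $Y>0$ is integrable, then

$$E[X/Y]\ge \frac{EX}{2EY}. \tag{3}$$

To see this, normalize $X=\sum s_iz_i^2$ so that $\sum s_i=1$. Concavity gives $\sqrt X\ge\sum s_i|z_i|$, so $(E\sqrt X)^2\ge2/\pi>1/2$. Cauchy–Schwarz gives $(E\sqrt X)^2\le E[X/Y]\,EY$.

Now consider one step of (1). Expectations within a step are conditional on $Q$. A step with $L=0$ changes nothing, so assume $L>0$. We have $\|G\|\le1$ and $|\operatorname{tr}G|\le1$. Cauchy–Schwarz applied to $LGx=a(a^Tx)-b(b^Tx)$ gives

$$G^2\preceq(aa^T+bb^T)/L. \tag{4}$$

For both forms of $R$,

$$I-2\mu G\preceq R^2\preceq I-2\mu G+4\mu^2G^2,\qquad R^{-2}\preceq I+2\mu G+4\mu^2G^2. \tag{5}$$

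These are scalar inequalities on $|x|\le1/8$. For the linear form, the last one follows from $(1-x)^{-2}-1-2x=x^2(3-2x)/(1-x)^2\le4x^2$.

Let $N=Q|H|Q^T$. Then $V=\operatorname{tr}(N+N^{-1})-2n$ and $N^+=RNR$, so (5) implies

$$V^+-V\le-2\mu\operatorname{tr}\big(G(N-N^{-1})\big)+4\mu^2\operatorname{tr}\big(G^2(N+N^{-1})\big). \tag{6}$$

Take a singular value decomposition $Q|H|^{1/2}=\sum\sqrt{\lambda_i}\,e_iu_i^T$, and put

$$a_i=e_i^Ta,\qquad b_i=e_i^Tb,\qquad y_i=\lambda_i+\lambda_i^{-1},\qquad w_i=u_i^T|H|u_i .$$

Then $Ne_i=\lambda_ie_i$, $V=\sum(y_i-2)$, $w_i\ge\alpha$ and $\sum w_i=\tau$. Consequently

$$\nu:=\frac1\tau\sum w_i(y_i-2)\ge\gamma V. \tag{7}$$

Moreover, $a_i=\lambda_i^{1/2}u_i^T|H|^{-1/2}h$ and $b_i=\lambda_i^{-1/2}u_i^T|H|^{1/2}v$. Whenever $E[vv^T]=I$ and $E[hh^T]=|H|^2$, it follows that

$$Ea_i^2=\lambda_iw_i,\qquad Eb_i^2=w_i/\lambda_i. \tag{8}$$

### A.2 $P$ Recovers $|H|^{-1}$ under Noise

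*Proof of Proposition 3.1.* For $k=0,1,2$, define

$$L_k=\sum_i(\lambda_i^{k-1}a_i^2+\lambda_i^{1-k}b_i^2),\qquad c_k=EL_k .$$

Here $k$ is not a time index, and $L_1=L$. By (8) and Jensen's inequality,

$$c_0=2\tau,\qquad c_1=\tau(2+\nu),\qquad c_2=\sum w_i(y_i^2-2)\ge\tau(2+4\nu+\nu^2).$$

The first trace in (6) equals $(L_2-L_0)/L$. By (4), the second is at most $(L_2+L_0)/L$. Put $x=\eta L$, so that $\mu=x/(1+8x)$. Then

$$V^+-V\le2\eta\,\frac{(1+10x)L_0-(1+6x)L_2}{(1+8x)^2}\le2\eta\Big(L_0-\frac{L_2}{1+11\eta L_1}\Big),$$

where we used $(1+6x)(1+11x)\ge(1+8x)^2$.

Each $L_k$ is a sum of squares of linear forms in $v$ or in $h$. Any two such forms satisfy $E[\xi^2\zeta^2]\le K\,E\xi^2\,E\zeta^2$ by Cauchy–Schwarz, so $E[L_1L_2]\le Kc_1c_2$. Another use of Cauchy–Schwarz gives

$$E\frac{L_2}{1+11\eta L_1}\ge\frac{c_2^2}{E[L_2(1+11\eta L_1)]}\ge\frac{c_2}{1+11K\eta c_1}.$$

Let $\beta=11K\eta\tau\le1/3$. Since $4-2\beta+\nu\ge2(1+2\beta+\beta\nu)$, we obtain

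$$EV^+-V\le2\eta\tau\,\frac{4\beta-\nu(4-2\beta+\nu)}{1+2\beta+\beta\nu}\le-4\eta\tau\nu+88K\tau^2\eta^2. \tag{9}$$

Together with (7), this proves (a).

For (b), the condition in (a) holds for all large $t$. The Robbins–Siegmund theorem shows that $V_t$ converges and $\sum\eta_tV_t<\infty$. Since $\sum\eta_t=\infty$, the limit is zero.

For (c), we have $\eta_t\le1/(34K\tau)$. With $s=t+t_0$, part (a) reads $EV_{t+1}\le(1-2/s)EV_t+22K/(\gamma s)^2$. Hence

$$s(s-1)EV_{t+1}\le(s-1)(s-2)EV_t+22K/\gamma^2 .$$

Summing gives

$$(t+t_0-1)(t+t_0-2)EV_t\le(t_0-1)(t_0-2)V_0+22Kt/\gamma^2.$$

The bound follows from $t_0>2$ and $(t_0-j)/(t+t_0-j)\le t_0/(t+t_0)$ for $j=1,2$. ∎

### A.3 No Exact Product Increases the Error

*Proof of Claim 3.1(i).* Here $a=Nb$. Put

$$\omega_i=a_i^2+b_i^2=\lambda_iy_ib_i^2,\qquad \Omega=\sum\omega_i(y_i-2),\qquad p=a+b,\qquad q=a-b .$$

We prove the stronger statement

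$$V^+\le V-\mu\Omega/L,\qquad \|q\|^2\le\Omega/2. \tag{10}$$

We have $p_i^2=\omega_i(y_i+2)/y_i$ and $q_i^2=\omega_i(y_i-2)/y_i$. As $y_i\ge2$, the second inequality follows. The first trace in (6) satisfies

$$L\operatorname{tr}\big(G(N-N^{-1})\big)=\sum\omega_i(y_i^2-4)/y_i\ge\Omega .$$

For the second trace, let $Y=N+N^{-1}$, so that $q^TYq=\Omega$. Apply Chebyshev's inequality with weights $p_i^2$ to the increasing functions $y$ and $(y-2)/(y+2)$. It gives $\|q\|^2\,p^TYp\le\|p\|^2\Omega$. Since $G=(pq^T+qp^T)/(2L)$ and $\|p\|^2\le2L$,

$$\operatorname{tr}(G^2Y)=\|Y^{1/2}G\|_F^2\le\frac{\|q\|^2p^TYp+\|p\|^2q^TYq}{2L^2}\le\frac{2\Omega}{L}.$$

Thus (6) gives $V^+-V\le(-2\mu+8\mu^2)\Omega/L\le-\mu\Omega/L$. ∎

*Proof of Claim 3.1(ii).* Let $M=QHQ^T$ and $D=M-M^{-1}$. Then $a=Mb$, $Da=(M^2-I)b$, and

$$\Phi=\operatorname{tr}D^2=\operatorname{tr}M^2+\operatorname{tr}M^{-2}-2n.$$

Consider

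$$\psi(s)=\|e^{-sG}Me^{-sG}\|_F^2+4s\operatorname{tr}G .$$

Up to a constant, this is the trace minus log-determinant function of Byrd & Nocedal (1989), evaluated at the square of the updated $M$. Differentiating gives

$$\psi'(0)=-4\operatorname{tr}\big(G(M^2-I)\big)=-\frac4L\,b^T(M^2-I)^2b=-\frac{4\|Da\|^2}{L}.$$

Substituting $a=Mb$ also gives the identity

$$GM+MG=\frac{a(Da)^T+(Da)a^T}{L}.$$

Hence $\|GM+MG\|_F^2\le4\|a\|^2\|Da\|^2/L^2\le4\|Da\|^2/L$. Work in an eigenbasis of $G$, with eigenvalues $g_i\in[-1,1]$. For $0\le s\le1/8$,

$$\psi''(s)=4\sum_{i,j}(g_i+g_j)^2M_{ij}^2e^{-2s(g_i+g_j)}\le4e^{1/2}\|GM+MG\|_F^2\le\frac{32\|Da\|^2}{L}.$$

Taylor's theorem and $4\mu-16\mu^2\ge2\mu$ yield

$$\operatorname{tr}(M^+)^2\le\operatorname{tr}M^2-4\mu\operatorname{tr}G-2\mu\|Da\|^2/L. \tag{11}$$

The same argument applies with $(M,a,b,G)$ replaced by $(M^{-1},b,a,-G)$. When the two inequalities are added, the terms in $\operatorname{tr}G$ cancel, leaving

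$$\Phi^+\le\Phi-2\mu\,\frac{\|Da\|^2+\|Db\|^2}{L}. \tag{12}$$

This proves the claim. ∎

### A.4 Linear Rates

*Proof of Proposition 3.2(a).* By (8), $E\omega_i=w_iy_i$. Apply (3), then Chebyshev's inequality with weights $w_i$, then (7):

$$E\frac\Omega L\ge\frac{\sum w_iy_i(y_i-2)}{2\sum w_iy_i}\ge\frac\nu2\ge\frac{\gamma V}2 .$$

Insert this in (10) and iterate. ∎

*Proof of (b).* Now $b\sim\mathcal N(0,I)$. Let $m=1+\operatorname{tr}(M^2)/n$, so that $EL=nm$. We have $E\|Db\|^2=\Phi$ and $E\|Da\|^2=\operatorname{tr}(M^2-I)^2\ge n(m-2)^2$. Applying (3) to (12) and (11) gives

$$E\Phi^+\le\Big(1-\frac{\mu}{nm}\Big)\Phi,\qquad Em^+\le m+\frac\mu n\Big(4-\frac{(m-2)^2}{m}\Big)\le m+\frac\mu n(8-m).$$

The first bound is weak only when $m$ is large, and then the second makes $m$ decrease. To combine them, put $W=(64+m)\Phi$. Claim 3.1 gives $m^+\Phi^+\le m^+\Phi$ for every probe. Therefore

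$$EW^+\le W-\frac\mu n\Big(\frac{64}m+m-8\Big)\Phi\le\Big(1-\frac{\mu}{10n}\Big)W. \tag{13}$$

The last step uses $64/m+0.9m\ge2\sqrt{57.6}>14.4$. Finally, $m\le3+\Phi/n$, so $64\Phi\le W\le64(2+\Phi)\Phi$. Iterating (13) proves (b). ∎

*Proof of (c).* As in the proof of Li (2024, Proposition 5),

$$E[aa^T+bb^T]\succeq\alpha^2QQ^T+(QQ^T)^{-1}\succeq2\alpha I .$$

Hence $E[\|Da\|^2+\|Db\|^2]\ge2\alpha\Phi$. Put $\xi=\eta\tau\le1/300$, and recall that $EL=\tau(2+\nu)$. By (12), (2) and (3),

$$E\Phi^+\le\Phi-\frac{2\xi\gamma\Phi}{1+8\xi(2+\nu)}\le\Phi-2\xi\gamma(1-16\xi-8\xi\nu)\Phi .$$

Let $U=(1+\gamma V)\Phi$. Using $V^+\Phi^+\le V^+\Phi$ and (9) with $K=3$, we get

$$EU^+\le U-\xi\gamma\big[2-296\xi+(4-16\xi)\nu\big]\Phi .$$

The bracket is at least $1+\nu\ge1+\gamma V$. Thus $EU^+\le(1-\eta\alpha)U$, and (c) follows from $\Phi\le U$. ∎

### A.5 Isotropic Probes Cannot Be Faster

*Proof of Proposition 3.3.* We have $V_0\le\delta^2$, so $V_t\le\delta^2$ for all $t$ by (10). Put $r_t=\sqrt\alpha\,Q_tx$. Then

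$$\|r_t\|^2=x^TH^{1/2}P_tH^{1/2}x\le\lambda_{\max}(P_tH)\le e^\delta\le2 .$$

Summing (10) over time therefore gives

$$\sum_{t<T}\mu_t\frac{(q_t^Tr_t)^2}{L_t}\le\sum_{t<T}\mu_t\frac{\Omega_t}{L_t}\le\delta^2 .$$

By the lower bound in (5), each step satisfies

$$\|r^+\|^2\ge\|r\|^2-2\mu\,r^TGr=\|r\|^2-\frac{2\mu}{L}\,(q^Tr)(2b^Tr+q^Tr).$$

Let $Z=\sum_{t<T}\mu_t(b_t^Tr_t)^2/L_t$. Summing and applying Cauchy–Schwarz gives

$$\|r_T\|^2\ge1+\delta-4\delta\sqrt Z-2\delta^2 .$$

This is at least $1+\delta/2$ when $Z\le1/256$. By Markov's inequality, it remains to show that $EZ\le\mu\gamma T$.

We have $b^Tr=\sqrt\alpha\,v^Tx$ and $L\ge2a^Tb=2v^THv$. Thus

$$EZ\le\frac{\mu\alpha T}{2}E\frac{(v^Tx)^2}{v^THv}\le\frac{\mu\alpha T}{2}E\frac1{v^THv}.$$

The second inequality is Chebyshev's inequality for $(v^Tx)^2$, conditional on the other coordinates of $v$ in an eigenbasis of $H$.

The eigenvalues of $H/\tau$ form a point of the polytope $\{0\le s_i\le1/4,\ \sum s_i=1\}$. The function $s\mapsto E[1/\sum s_iz_i^2]$ is convex. Each vertex has exactly four entries equal to $1/4$, and there the function equals $E[4/\chi_4^2]=2$. Hence $E[1/(v^THv)]\le2/\tau$, which gives $EZ\le\mu\gamma T$. ∎

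## B Proofs of the Corollaries

### B.1 Recovering $|H|^{-1}$ in Nearly $n$ Updates

We use the matrix geometric mean $\#$ (Bhatia, 2007, Chapter 4). For $B,S\succ0$, the unique positive definite solution of $PBP=S$ is $B^{-1}\#S$. The mean is monotone in each argument, and $(sX)\#(sY)=s(X\#Y)$ for $s>0$. Consequently

$$d(B^{-1}\#S,\ B'^{-1}\#S')\le\max\{d(B,B'),\,d(S,S')\}. \tag{14}$$

*Proof of Corollary 3.1.* Let $S_k=(H^2+\sigma_k^2I)^{-1/2}$. Let $d_k$ be the distance from $S_k$ to the preconditioner after stage $k$. Since $\sigma_0=2u/\sqrt\epsilon$ and $\sigma_{k_*}\le l\sqrt\epsilon/2$,

$$d_0\le\frac{u^2}{2\sigma_0^2}=\frac\epsilon8,\qquad d(S_{k_*},|H|^{-1})\le\frac{\sigma_{k_*}^2}{2l^2}\le\frac\epsilon8 .$$

Condition on the past before stage $k$, and suppose that $d_{k-1}\le1$. We show that $d_k\le d_{k-1}+2\delta$ with probability at least $1-\epsilon/k_*$.

*The stage is well conditioned.* Put

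$$S=F^TF,\qquad B=HSH+\sigma_k^2S,\qquad B'=HS_{k-1}H+\sigma_k^2S_{k-1}=S_{k-1}S_k^{-2}.$$

Then $d(B,B')\le d(S,S_{k-1})=d_{k-1}$. The matrix $A=FBF^T$ has the same eigenvalues as $SB$. By the min-max principle, these are within a factor $e^2$ of the eigenvalues of

$$S_{k-1}B'=(H^2+\sigma_k^2I)(H^2+4\sigma_k^2I)^{-1},$$

which lie in $[1/4,1]$. So the spectrum of $A$ lies in $[1/30,8]$. It follows that $\varphi(A)$ is positive definite, with eigenvalues between absolute positive constants, and that $d(\varphi(A),A^{1/2})\le\delta$.

*Earlier errors are not amplified.* The matrix $\hat P=F^TA^{-1/2}F$ solves $\hat PB\hat P=S$, while $S_kB'S_k=S_{k-1}$. By (14), $d(\hat P,S_k)\le d_{k-1}$.

*The stage gets close to $\hat P$.* Let $\tilde Q=QF^{-1}$. Then $a=\tilde Q\varphi(A)z$ and $b=\tilde Q^{-T}z$. Thus $\tilde Q$ starts at $I$ and follows (1) with isotropic probes for the positive definite matrix $\varphi(A)$. For that matrix, $\gamma=\Omega(1/n)$ and $V_0=O(n)$.

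By Proposition 3.2(a) and Markov's inequality, a sufficiently large $C$ gives $V\le\delta^2$ at the end of the stage with probability at least $1-\epsilon/k_*$. In that case $d(\tilde Q^T\tilde Q,A^{-1/2})\le2\delta$. Congruence by $F$ gives $d(P,\hat P)\le2\delta$, and hence $d_k\le d_{k-1}+2\delta$.

By induction and a union bound, with probability at least $1-\epsilon$, every $d_k$ is at most $\epsilon/8+2k_*\delta=5\epsilon/8<1$. Then $d(P,|H|^{-1})\le3\epsilon/4$ at the end. The counts follow from $k_*=O(\log(\kappa/\epsilon))$ and $\deg\varphi=O(\log(k_*/\epsilon))$. ∎

### B.2 Superlinear Convergence in the Convex Setting

*Proof of Corollary 3.2.* Put

$$H_t=\nabla^2f(\theta_t),\qquad e_t=\sqrt{f(\theta_t)-f(\theta^*)},\qquad s_t=d(H_t,H_{t+1}),\qquad \rho=\frac{\mu}{10n}.$$

Constants $C$ do not depend on $t$. The quantities $e_t$ and $\|\theta_t-\theta^*\|$ agree up to constant factors. The gradient step ensures $e_{t+1}^2\le(1-l/u)e_t^2$, and the Lipschitz condition gives $s_t\le Ce_t$. In particular, $\sum s_t<\infty$. Both $H_{t+1}$ and $s_t$ are determined before the probe of step $t$ is drawn.

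Fix $Q$ and replace $H_t$ by $H_{t+1}$, marking the new quantities with primes. Each ordered eigenvalue of $QH_tQ^T$ changes by a factor in $[e^{-s_t},e^{s_t}]$. We have $|\lambda-\lambda^{-1}|=2\sinh|\log\lambda|$, and $\sinh(x+s)\le e^s\sinh x+\sinh s$ for $x,s\ge0$. Hence

$$\sqrt{\Phi'}\le e^{s_t}\sqrt\Phi+2\sqrt n\sinh s_t,\qquad m'\le e^{2s_t}m .$$

Recall that $W=(64+m)\Phi$ and $64+m\le67+W$. Use $(x+y)^2\le(1+\zeta)x^2+(1+1/\zeta)y^2$ and the deterministic bound on $s_t$. For each $\zeta>0$, this gives a constant $C$ with

$$W'\le(1+\zeta)(1+Cs_t)W+Cs_t^2 .$$

Let $W_t$ and $\Phi_t$ be the values at $(Q_t,H_t)$. Given $r\in(1-\rho,1)$, choose $\zeta$ with $(1+\zeta)(1-\rho)=r$. By (13),

$$E_tW_{t+1}\le r(1+Cs_t)W_t+Cs_t^2 .$$

Apply the Robbins–Siegmund theorem to $W_t/r^t$. Almost surely,

$$\sum_t s_t^2/r^t<\infty\quad\Longrightarrow\quad\Phi_t=O(r^t). \tag{15}$$

The sum is finite whenever $r>1-l/u$. So $\Phi_t\to0$, and $P_t$ is bounded almost surely.

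We have $\|I-P_tH_t\|\le\sqrt{u\Phi_t/l}$ and $\nabla f(\theta_t)=H_t(\theta_t-\theta^*)+O(e_t^2)$. The loss at $\theta_{t+1}$ is at most the loss at $\theta_t-P_t\nabla f(\theta_t)$, so

$$e_{t+1}\le C\big(\sqrt{\Phi_t}+e_t\big)e_t,$$

where $C$ is now random and almost surely finite. Thus $e_t$, and with it $s_t$, decays faster than any geometric sequence.

The sum in (15) is therefore finite for every $r\in(1-\rho,1)$. For each such $r$ we obtain $e_{t+1}\le Cr^{t/2}e_t$ almost surely, and hence $\log e_t\le\frac{t^2}{4}\log r+O(t)$. Letting $r\downarrow1-\rho$ along a sequence gives

$$\limsup_{t\to\infty}t^{-2}\log e_t\le\tfrac14\log(1-\rho)\le-\frac{\mu}{40n}.$$

The same bound holds for $\|\theta_t-\theta^*\|$. ∎
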